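\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PCSP}{\mathsf{PCSP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathop{\mathbb{E}}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\cor}{\mathrm{cor}^2}
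\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\NInf}{\mathbf{NInf}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fall}[2]{#1^{\underline{#2}}}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\newcommand{\hf}{\tfrac12}

\title{On Influences in Random 2-to-1 Minors\\ of Arbitrary Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardness proofs based on the Rich 2-to-1 Conjecture have to follow influential coordinates through a random 2-to-1 minor. Over product spaces, the known tools for this need a structured function, such as one of small total influence. We ask what happens when no structure is assumed, and give two answers. (1) Noisy influence is additive. For a fixed finite probability space and noise rate, every bounded function of $2n$ variables has weights $\omega_1,\dots,\omega_{2n}$ such that the coordinate obtained by identifying $i$ with $j$ has noisy influence $\omega_i+\omega_j$, up to an expected total squared error of $O(1/n)$. This rate is optimal. (2) For Boolean functions over the $p$-biased cube, a coordinate of constant influence stays influential with constant probability whenever the ratio of the average influence to its own is bounded below $\min\{2p,\,2(1-p),\,1/2\}$ by a fixed margin. This value is optimal for every $p$.

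Assuming the Rich 2-to-1 Conjecture, (1) shows that a finite Promise CSP is $\NP$-hard if each of its polymorphisms has a coordinate of constant noisy influence. Under the same conjecture, every dictatorship test that is sound against randomized tables of small noisy influences yields $\NP$-hardness with no loss in completeness.
\end{abstract}

\section{Introduction}

A \emph{Promise Constraint Satisfaction Problem} is specified by a \emph{template}: a pair $(\A,\B)$ of finite relational structures of the same signature, with universes $A$ and $B$, such that $\A$ maps homomorphically to $\B$. In $\PCSP(\A,\B)$ we have to tell the input structures that map to $\A$ from those that do not even map to $\B$. For a pair of cliques this is approximate graph coloring.

The complexity of the problem depends only on the set $\Pol(\A,\B)$ of \emph{polymorphisms}, the homomorphisms $\A^n\to\B$ \cite{BBKO21}. Most hardness proofs select a few significant coordinates in every polymorphism and then show that the selection survives identification of variables. This paper is about a standard measure of significance, the \emph{influence}, and about how it reacts when variables are identified in random pairs.

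\subsection{Rich games and the random 2-to-1 condition}

\begin{definition}[Minor]
For $f:A^N\to B$ and $\pi:[N]\to[n]$, the \emph{minor} $f^\pi:A^n\to B$ is given by $f^\pi(x)=f(x\circ\pi)$, where $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$. A nonempty set of functions closed under minors is a \emph{minion}. The map $\pi$ is \emph{2-to-1} if every element of $[n]$ has exactly two preimages.
\end{definition}

The set $\Pol(\A,\B)$ is always a minion. Whenever $\pi$ is random in this paper, it is a uniformly random 2-to-1 map $[2n]\to[n]$.

An instance of \emph{2-to-1 Label Cover} is a bipartite multigraph $(U\cup V,E)$ with a 2-to-1 map $\pi_e:[2n]\to[n]$ on every edge. A labeling $\sigma$ sends $U$ to $[2n]$ and $V$ to $[n]$, and it satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The \emph{value} of the instance is the largest fraction of edges that a labeling satisfies. The instance is \emph{rich} if, for every $u\in U$, the map on a random edge at $u$ is a uniformly random 2-to-1 map. The following conjecture is due to Braverman, Khot and Minzer \cite{BKM21}; we use the form of richness from \cite{BGS23,Mic25}.

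\begin{conjecture}[Rich 2-to-1 Conjecture]
For every $\eta>0$ there is $n$ such that it is $\NP$-hard to distinguish rich instances of value $1$ from rich instances of value at most $\eta$.
\end{conjecture}

Recent preprints announce proofs of the 4-to-1 and 2-to-1 conjectures with perfect completeness \cite{FMW26,Ope26a} and of the Unique Games Conjecture \cite{Ope26b}. To our knowledge, the combination of richness and perfect completeness remains open. Brakensiek, Guruswami and Sandeep \cite{BGS23} applied it to $\PCSP$s, and Michno \cite{Mic25} isolated the property of a minion that their reduction uses.

\begin{condition}[Random 2-to-1 condition]
A minion $\mathcal M$ satisfies this condition if there are $L,\tau>0$ and a choice of a set $\Ch(f)$ of at most $L$ coordinates in each $f\in\mathcal M$, such that
\[
\Pr_\pi\big[\pi(\Ch(f))\cap\Ch(f^\pi)\neq\emptyset\big]\ge\tau
\]
for every $f\in\mathcal M$ of even arity.
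\end{condition}

\begin{theorem}[Theorem 1.14 in \cite{Mic25}]\label{thm:condition}
Assume the Rich 2-to-1 Conjecture. If $\Pol(\A,\B)$ satisfies the random 2-to-1 condition, then $\PCSP(\A,\B)$ is $\NP$-hard.
\end{theorem}

\subsection{Influence and minors}

Let $(\Omega,\mu)$ be a finite probability space. Norms and expectations of functions on $\Omega^n$ are taken over $\mu^n$. Every $h:\Omega^n\to\R$ has an orthogonal decomposition $h=\sum_{S\subseteq[n]}h^{=S}$, in which $h^{=S}$ depends only on the coordinates in $S$ and has mean zero in each of them \cite[Chapter 8]{OD14}. The \emph{$p$-biased cube} is the case $\Omega=\{0,1\}$ and $\mu(1)=p$.

\begin{definition}[Influence and noisy influence]
Fix $\rho\in(0,1)$. The \emph{influence} and the \emph{noisy influence} of a coordinate $a$ in $h$ are
\[
\Inf_a[h]=\EX_x\big[\Var_{x_a}h\big]=\sum_{S\ni a}\norm{h^{=S}}^2,
\qquad
\NInf_a[h]=\sum_{S\ni a}\rho^{|S|}\norm{h^{=S}}^2 .
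\]
The \emph{total influence} is $\I[h]=\sum_a\Inf_a[h]$.
\end{definition}

Since $k\rho^k\le 1/(1-\rho)$ for every $k$, we have
\begin{equation}\label{eq:total}
\sum_a\NInf_a[h]\le\frac{\norm h^2}{1-\rho}.
\end{equation}
A bounded function therefore has only a few coordinates of large noisy influence. The influence of $a$ in the degree-$d$ truncation of $h$ is at most $\rho^{-d}\NInf_a[h]$, so every coordinate of large low-degree influence is among them.

Earlier work relates the influences of $f$ and $f^\pi$ in two directions. The backward direction is \cite[Lemma 23]{BKM21}. If a bounded function on the uniform cube is close to a low-degree polynomial, then with high probability every influential coordinate of $f^\pi$ has an influential preimage. The proof uses hypercontractivity on the symmetric group \cite{FKLM24}. Braverman, Khot, Lifshitz and Minzer \cite{BKLM21} carry out this kind of decoding on multi-slices. Together with their invariance principle, it converts a restricted class of dictatorship tests into hardness results with perfect completeness, under the Rich 2-to-1 Conjecture.

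The forward direction was proved in \cite{BGS23} for Shapley values of monotone functions. Michno \cite[Proposition 1.22]{Mic25} replaced monotonicity by a bound on total influence. If $f$ is Boolean, $\Inf_i[f]\ge\delta$ over the $p$-biased cube, and $\I[f]\le\gamma n$ for a sufficiently small $\gamma$, then $\pi(i)$ is influential with constant probability. Banakh and Michno \cite[Lemma 3.6]{BM26} extended this to further distributions, again with a bound on total influence and with constant probability. These results give conditional hardness for minions of unate functions and of polynomial threshold functions of bounded degree.

Neither direction holds for all functions on the cube.

\begin{example}\label{ex:parity}
Let $f=x_2\oplus x_3\oplus\dots\oplus x_{2n}$. Then $f^\pi(x)=x_{\pi(1)}$ for every 2-to-1 map $\pi$. The first coordinate has no influence in $f$ and always becomes a dictator. Each other coordinate has maximal influence in $f$ and loses all of it with probability $1-1/(2n-1)$.
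\end{example}

In this example the influences of $f$ are a poor guide to those of $f^\pi$, yet the outcome is completely predictable. This suggests the following question.
\begin{center}
\emph{Do the influences of a random 2-to-1 minor obey a law that holds for every function?}
\end{center}

\subsection{Our contribution}

Our main result is such a law. Every bounded function carries a vector of weights, and a random minor adds the weights of the coordinates that it identifies.

\begin{theorem}\label{thm:additive}
For all $\lambda>0$ and $\rho\in(0,1)$ there is $C=C(\lambda,\rho)$ with the following property. Suppose that $\mu$ gives mass at least $\lambda$ to each element of $\Omega$, that $n\ge2$, and that $f:\Omega^{2n}\to[-1,1]$ is any function. Put $\omega_i=\EX_\pi\NInf_{\pi(i)}[f^\pi]$. Then $\sum_i\omega_i\le 2/(1-\rho)$ and
\[
\EX_\pi\Bigg[\sum_{a\in[n]}\bigg(\NInf_a[f^\pi]-\sum_{i\in\pi^{-1}(a)}\omega_i\bigg)^2\Bigg]\le\frac Cn .
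\]
\end{theorem}

In particular, with probability at least $1-C/(\varepsilon^2n)$, all $n$ noisy influences of the minor are within $\varepsilon$ of their predicted values. This gives both directions at once: coordinates of large weight stay influential, and no other influential coordinates appear. The rate $1/n$ is optimal, and the theorem fails without noise (Example~\ref{ex:optimal}). By Example~\ref{ex:parity}, the weights cannot be replaced by the influences of $f$ itself. The proof uses no hypercontractivity.

For ordinary influence we prove an inequality that also needs no assumption on the Boolean function. Put
\[
\kappa(p)=\min\{2p,\ 2(1-p),\ 1/2\}.
\]

\begin{theorem}\label{thm:ordinary}
Let $p\in(0,1)$, $n\ge2$, $\varepsilon>0$, $f:\{0,1\}^{2n}\to\{0,1\}$ and $i\in[2n]$. Let $j$ be the coordinate that $\pi$ identifies with $i$. Then, over the $p$-biased cube,
\[
\Pr_\pi\Big[\Inf_{\pi(i)}[f^\pi]\ \ge\ \kappa(p)\,\Inf_i[f]-\Inf_j[f]-\varepsilon\Big]\ \ge\ 1-\frac{3}{\varepsilon^2n}.
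\]
\end{theorem}

This locates the exact threshold for $\gamma$ in Michno's proposition. It also improves constant probability to $1-o(1)$ when the total influence is sublinear.

\begin{corollary}\label{cor:threshold}
Fix $p\in(0,1)$, $\gamma>0$ and $0<\delta<p(1-p)/2$. Consider Boolean functions $f$ of arity $2n$ with $\Inf_1[f]\ge\delta$ and $\I[f]\le\gamma n$ over the $p$-biased cube.
\begin{enumerate}
\item[(1)] If $\gamma<2\kappa(p)\delta$, there is $\tau>0$ such that, for large $n$, all these functions satisfy $\Pr_\pi[\Inf_{\pi(1)}[f^\pi]\ge\tau]\ge\tau$. If moreover $\I[f]=o(n)$, the probability is $1-o(1)$.
\item[(2)] If $\gamma>2\kappa(p)\delta$, then for every large $n$ one of these functions has $\Inf_{\pi(1)}[f^\pi]=0$ for every 2-to-1 map $\pi$.
\end{enumerate}
\end{corollary}

The results above are unconditional. Under the Rich 2-to-1 Conjecture, Theorem~\ref{thm:additive} gives a hardness criterion over all finite domains.

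\begin{theorem}\label{thm:pcsp}
Assume the Rich 2-to-1 Conjecture. Let $(\A,\B)$ be a template, and fix a distribution $\mu$ on $A$, $\rho\in(0,1)$ and $\delta>0$. Suppose that for every $f\in\Pol(\A,\B)$ there are $b\in B$ and a coordinate $a$ with $\NInf_a[\one_{f=b}]\ge\delta$. Then $\PCSP(\A,\B)$ is $\NP$-hard.
\end{theorem}

This contains \cite[Theorem 1.21]{Mic25} and \cite[Theorem 1.1]{BM26}, and it allows polymorphisms of any threshold degree and any total influence. The same argument turns dictatorship tests into hardness of approximation. In contrast to \cite{BKLM21}, we place no condition on how the queries are distributed.

\begin{theorem}\label{thm:tests}
Assume the Rich 2-to-1 Conjecture. Suppose that a template $(\A,\B)$ has a dictatorship test with completeness $c$, and with soundness $s$ against randomized tables of small noisy influences (Definition~\ref{def:test}). Let $0<\varepsilon<c-s$. Then it is $\NP$-hard to distinguish weighted instances in which constraints of weight at least $c$ can be satisfied in $\A$ from those in which at most weight $s+\varepsilon$ can be satisfied in $\B$.
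\end{theorem}

Here the total weight is $1$. The case of main interest is $c=1$, which the usual reduction from Unique Games cannot reach.

\subsection{Organization of the paper}

Section~\ref{sec:sampler} shows that the mean of a random minor has variance $O(1/n)$, which is the basis of all our results. We prove Theorem~\ref{thm:additive} in Section~\ref{sec:additive}, and Theorem~\ref{thm:ordinary} with its corollary in Section~\ref{sec:ordinary}. Section~\ref{sec:hardness} contains the two hardness results, and Section~\ref{sec:future} lists open questions.

\section{Random minors as samplers}\label{sec:sampler}

A 2-to-1 map is a perfect matching $M$ of $[2n]$ together with a numbering of its edges. The numbering plays no role until Section~\ref{sec:hardness}. We therefore index the coordinates of the minor by the edges and write $f^M:\Omega^M\to\R$.

\begin{definition}[Colored matching]
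Draw a uniform perfect matching $M$ of $[2n]$ and give each edge an independent color from $\mu$. Let $z_i$ be the color of the edge containing $i$. We call $(M,z)$ a \emph{colored matching}, and we write $Z_s=\{i:z_i=s\}$ for its color classes.
\end{definition}

The law of $z$ is the \emph{pull-back distribution} of \cite{BKM21,Mic25}. It is invariant under permutations of $[2n]$, and $\EX[h(z)\mid M]=\EX[h^M]$ for every $h$. The probability of a pair $(M,z)$ with monochromatic edges depends only on $z$. Hence, \emph{given $z$, the restrictions of $M$ to the color classes are independent uniform perfect matchings}.

For finitely supported random variables $X$ and $Y$, let $\cor(X,Y)$ be the least $\theta\ge0$ such that
\[
\Var\big(\EX[h(Y)\mid X]\big)\le\theta\,\Var\big(h(Y)\big)\qquad\text{for every }h.
\]
This is the squared norm of conditional expectation as an operator on functions of mean zero. Passing to the adjoint shows that $\cor$ is symmetric. If the pairs $(X_s,Y_s)$ are independent, the operator is a tensor product, and so \cite{Wit75}
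\begin{equation}\label{eq:tensor}
\cor\big((X_s)_s,(Y_s)_s\big)=\max_s\,\cor(X_s,Y_s).
\end{equation}
The goal of this section is the following estimate.

\begin{proposition}\label{prop:sampler}
For every color distribution on $\Omega$, a colored matching of $[2n]$ satisfies $\cor(M,z)\le 2|\Omega|^2/n$. If $|\Omega|=2$, then $\cor(M,z)\le 2/n$.
\end{proposition}

\subsection{Harmonic functions on a slice}

We write $\fall xj=x(x-1)\cdots(x-j+1)$ and $\rise xj=x(x+1)\cdots(x+j-1)$. A vector $c=(c_S)$ indexed by the $d$-subsets of $[N]$ is \emph{harmonic of level $d$} if $\sum_{S\supseteq W}c_S=0$ whenever $|W|<d$. We put $\norm c^2=\sum_Sc_S^2$ and $c(Z)=\sum_{S\subseteq Z}c_S$.

We use one standard fact \cite[Chapter 6]{CST08}. The space of real functions on the $K$-subsets of $[N]$ is the orthogonal sum of the spaces
\[
V_d=\{Z\mapsto c(Z): c\text{ is harmonic of level }d\},\qquad 0\le d\le\min(K,N-K),
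\]
and these are pairwise non-isomorphic irreducible representations of the symmetric group.

\begin{lemma}\label{lem:harmonic}
Let $c$ be harmonic of level $d$, where $2d\le N$.
\begin{enumerate}
\item[(1)] For every function $\psi$ we have
$\sum_{S,S'}c_Sc_{S'}\,\psi(|S\setminus S'|)=\norm c^2\sum_{t=0}^d(-1)^t\binom dt\psi(t)$.
\item[(2)] If $Z$ is a uniform $K$-subset of $[N]$, then
$\EX[c(Z)^2]=\norm c^2\,\fall Kd\,\fall{(N-K)}d\big/\fall N{2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$ and $W\subseteq S$. By inclusion--exclusion and harmonicity,
\[
\sum_{S':\,S'\cap S=W}c_{S'}=\sum_{W\subseteq W'\subseteq S}(-1)^{|W'\setminus W|}\sum_{S'\supseteq W'}c_{S'}=(-1)^{d-|W|}c_S .
\]
Multiplying by $c_S\,\psi(d-|W|)$ and summing over $W$ and $S$ gives (1). For (2), let $\psi(t)$ be the probability that $d+t$ given points lie in $Z$. The alternating sum in (1) is then the probability that $d$ given points lie in $Z$ and $d$ other given points do not.
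\end{proof}

We next treat two colors with prescribed multiplicities. The eigenvalues that appear can also be expressed through zonal polynomials \cite[Section VII.2]{Mac95}; we compute them directly.

\begin{lemma}\label{lem:slice}
Let $0\le k\le n$. Let $M$ be a uniform perfect matching of $[2n]$, and let $Z$ be the union of a uniform set of $k$ of its edges. Then $\cor(M,Z)\le2/n$.
\end{lemma}

\begin{proof}
Put $\ell=n-k$. The set $Z$ is a uniform $2k$-subset of $[2n]$. Let $P$ be the operator $h\mapsto\EX[h(Z)\mid M]$. The self-adjoint operator $P^*P$ commutes with permutations of $[2n]$, so it is a scalar on each $V_d$. It suffices to show that $\norm{Ph}^2\le\frac2n\norm h^2$ when $h(Z)=c(Z)$ and $c\neq0$ is harmonic of level $d$, where $1\le d\le2\min(k,\ell)\le n$.

Call a set \emph{closed} if it is a union of edges of $M$. Among $d$ given edges, let $\beta_t$ be the probability that $t$ specified ones are not chosen and the other $d-t$ are chosen. A $d$-set $S$ that contains $r$ edges of $M$ meets exactly $d-r$ edges. Splitting according to the status of $r$ further edges gives
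\[
\Pr[S\subseteq Z\mid M]=\sum_t\binom rt\beta_t .
\]
Now $\binom rt$ is the number of closed subsets of $S$ of size $2t$. Hence
\[
Ph(M)=\sum_{2t\le d}\beta_t\sum_{\substack{W\text{ closed}\\|W|=2t}}\ \sum_{S\supseteq W}c_S .
\]
The terms with $2t<d$ vanish by harmonicity. Thus $Ph=0$ for odd $d$, while for $d=2j$ we get
\[
Ph(M)=\beta_j\sum_{S\text{ closed}}c_S,\qquad \beta_j=\frac{\fall kj\,\fall\ell j}{\fall n{2j}} .
\]

A set of $2m$ points has $2^m\rise{(\hf)}m$ perfect matchings. Two $2j$-sets $S,S'$ are both closed exactly when all four cells of their Venn diagram are closed. This is impossible if $|S\setminus S'|$ is odd. If $|S\setminus S'|=2t$, it has probability
\[
\psi(2t)=\frac{\rise{(\hf)}{j-t}\ \rise{(\hf)}t\ \rise{(\hf)}t\ \rise{(\hf)}{n-j-t}}{\rise{(\hf)}n}.
\]
Counting matchings of $2j$ points with $t$ marked edges in two ways shows that $\binom{2j}{2t}\rise{(\hf)}{j-t}\rise{(\hf)}t=\binom jt\rise{(\hf)}j$. By Lemma~\ref{lem:harmonic}(1) and Vandermonde's identity $\sum_t\binom jt\rise xt\rise y{j-t}=\rise{(x+y)}j$,
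\[
\frac{\norm{Ph}^2}{\beta_j^2\norm c^2}
=\frac{\rise{(\hf)}j\,\rise{(\hf)}{n-2j}}{\rise{(\hf)}n}\sum_{t=0}^j\binom jt\rise{(\hf)}t\,\rise{(n-2j+\hf)}{j-t}
=\frac{\rise{(\hf)}j\,\fall{(n-j)}j}{\fall{(n-\hf)}{2j}} .
\]
On the other hand, Lemma~\ref{lem:harmonic}(2) and the identity $\fall{(2x)}{2j}=4^j\,\fall xj\,\fall{(x-\hf)}j$ give
\[
\norm h^2=\norm c^2\,\beta_j\,\frac{\fall{(k-\hf)}j\,\fall{(\ell-\hf)}j}{\fall{(n-\hf)}{2j}} .
\]
Dividing, we obtain the eigenvalue
\[
\frac{\norm{Ph}^2}{\norm h^2}=\frac{\rise{(\hf)}j}{\fall nj}\cdot\frac{\fall kj}{\fall{(k-\hf)}j}\cdot\frac{\fall\ell j}{\fall{(\ell-\hf)}j}.
\]
Since $k,\ell\ge j$, each of the last two fractions is at most
\[
\frac{j!}{\rise{(\hf)}j}=\prod_{m=1}^j\frac{2m}{2m-1}\le\prod_{m=1}^j\frac{m+1}m=j+1 .
\]
The eigenvalue is therefore at most $(j+1)/\binom nj$. For $j=1$ this equals $2/n$. For $2\le j\le n/2$ it is at most $(n-1)/\binom n2=2/n$.
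\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampler}}

We reveal the color classes one at a time. Let $F(M)$ have mean zero. By the symmetry of $\cor$, it suffices to bound the second moment of $\EX[F\mid z]$.

Condition on the numbers of edges of each color. These are independent of $M$, so the law of $F$ does not change. Name the colors $1,\dots,m$, where $m=|\Omega|$, so that the last of these numbers $k_1,\dots,k_m$ is the largest. The variables $F_t=\EX[F\mid Z_1,\dots,Z_t]$ form a martingale with $F_0=0$ and $F_{m-1}=\EX[F\mid z]$.

Given $Z_1,\dots,Z_{t-1}$, the restriction $M'$ of $M$ to the remaining points is uniform, and $Z_t$ is the union of $k_t$ random edges of $M'$. The pair $(M',Z_t)$ is independent of the rest of $M$. Apply Lemma~\ref{lem:slice} to the average of $F$ over the rest of $M$, which is a function of $M'$. Averaging over $Z_1,\dots,Z_{t-1}$ gives
\[
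\EX\big[(F_t-F_{t-1})^2\big]\le\frac{2}{k_t+\dots+k_m}\,\EX[F^2].
\]
The denominator is $n$ for $t=1$, and it is always at least $n/m$. Summing over $1\le t\le m-1$ proves both bounds.\qed

\section{Additivity of noisy influence}\label{sec:additive}

Noisy influences of $f^M$ are degree-one coefficients of the function $f^M(x)f^M(y)$ on a larger product space. We therefore prove that degree-one coefficients are additive over every alphabet, and derive Theorem~\ref{thm:additive} at the end. Throughout the section, $n\ge2$ and $\mu$ gives mass at least $\lambda$ to each element of $\Omega$. In particular, $|\Omega|\le1/\lambda$.

\subsection{Noise commutes with random minors}

Proposition~\ref{prop:sampler} bounds the variance of a single coefficient by $O(1/n)$, whereas we need this bound for the sum of $n$ variances. We gain the missing factor by first passing to a function whose minors have bounded total influence on average. The interplay of noise and random minors also underlies the analysis on multi-slices in \cite{BKLM21}. For us the precise error $O(1/n)$ is essential.

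Let $\T$ be the noise operator that resamples each coordinate from $\mu$ with probability $1/2$, so that $\T h=\sum_S2^{-|S|}h^{=S}$.

\begin{lemma}\label{lem:commute}
For every $H:\Omega^{2n}\to[-1,1]$ there is $G:\Omega^{2n}\to[-1,1]$ such that
\[
\EX_M\norm{G^M-\T(H^M)}^2\le\frac{8}{\lambda^3n}
\qquad\text{and}\qquad
\EX_M\I[G^M]\le\frac{17}{\lambda^3}.
\]
\end{lemma}

\begin{proof}
Draw a colored matching $(M,z)$. Obtain $z'$ by resampling the color of each edge independently with probability $1/2$. The value of $\T(H^M)$ at the original edge colors is $\EX[H(z')\mid M,z]$. Define $G(z)=\EX[H(z')\mid z]$ on the support of $z$, and $G=0$ elsewhere. Then
\[
\EX_M\norm{G^M-\T(H^M)}^2=\EX_z\Big[\Var\big(\EX[H(z')\mid M,z]\ \big|\ z\big)\Big].
\]

Fix $z$ and put $k_s=|Z_s|/2$. The restrictions of $(M,z')$ to the classes $Z_s$ are independent. Each is itself a colored matching, in which an edge keeps the color $s$ with probability $1/2$ and otherwise gets a color from $\mu$. Suppose that all $k_s$ are at least $\lambda n/2$. By Proposition~\ref{prop:sampler} and \eqref{eq:tensor}, the conditional variance is then at most $\max_s2|\Omega|^2/k_s\le4/(\lambda^3n)$. By Chebyshev's inequality, some $k_s$ is smaller than $\lambda n/2$ with probability at most $4|\Omega|/(\lambda n)\le4/(\lambda^3n)$. The variance never exceeds $1$, so the first bound follows.

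For the second bound, note that $\I[\T(H^M)]\le\max_kk4^{-k}=1/4$ and that $\I[u]\le n\norm u^2$ for every function $u$ of $n$ variables. Thus
\[
\I[G^M]\le\hf+2n\norm{G^M-\T(H^M)}^2 ,
\]
and it remains to take expectations.
\end{proof}

\subsection{The linear part of a random minor}

Fix $H:\Omega^{2n}\to[-1,1]$ and $\varphi:\Omega\to\R$ with $\EX\varphi=0$ and $\EX\varphi^2\le1$. For an edge $e\in M$, let $\varphi_e$ be the function $x\mapsto\varphi(x_e)$ on $\Omega^M$. Put
\[
c_e(M)=\langle H^M,\varphi_e\rangle,\qquad m_e=\EX[c_e(M)\mid e\in M].
\]
The vector $m$ is indexed by all pairs in $[2n]$. The harmonic vectors of level $2$ form the orthogonal complement of the vectors of the form $(\alpha_i+\alpha_j)_{\{i,j\}}$. We can therefore write
\begin{equation}\label{eq:split}
m_{\{i,j\}}=\alpha_i+\alpha_j+b_{\{i,j\}}\qquad\text{with $b$ harmonic of level $2$.}
\end{equation}

\begin{proposition}\label{prop:linear}
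There is $C=C(\lambda)$ such that
\[
\EX_M\sum_{e=\{i,j\}\in M}\big(c_e(M)-\alpha_i-\alpha_j\big)^2\le\frac Cn .
\]
\end{proposition}

\begin{proof}
We first show that $c_e(M)$ hardly depends on the other edges of $M$.

\begin{claim}\label{claim:local}
$\EX_M\sum_{e\in M}(c_e(M)-m_e)^2=O_\lambda(1/n)$.
\end{claim}

\begin{proof}[Proof of claim]
Take $G$ from Lemma~\ref{lem:commute}, and put $u_M=G^M-\T(H^M)$ and $\tilde c_e=\langle G^M,\varphi_e\rangle$. Since $\T\varphi_e=\varphi_e/2$, we have $c_e=2\tilde c_e-2\langle u_M,\varphi_e\rangle$. The functions $\varphi_e$ are orthogonal and have norm at most $1$, so $\sum_{e\in M}\langle u_M,\varphi_e\rangle^2\le\norm{u_M}^2$. The quantity in the claim is thus
\begin{equation}\label{eq:variances}
\sum_e\Pr[e\in M]\Var(c_e\mid e\in M)\le 8\sum_e\Pr[e\in M]\Var(\tilde c_e\mid e\in M)+8\EX_M\norm{u_M}^2 .
\end{equation}

For $y\in\Omega^{[2n]\setminus e}$ define $G_e(y)=\EX_{s\sim\mu}[\varphi(s)\,G(y,s,s)]$, where both coordinates of $e$ receive the value $s$. Then $\tilde c_e=\EX[G_e^{M\setminus\{e\}}]$. As $\varphi$ has mean zero, the Cauchy--Schwarz inequality gives $G_e(y)^2\le\Var_sG(y,s,s)$, and hence $\norm{G_e^{M\setminus\{e\}}}^2\le\Inf_e[G^M]$. Given $e\in M$, the matching $M\setminus\{e\}$ is uniform on the other $2n-2$ points. Proposition~\ref{prop:sampler} yields
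\[
\Var(\tilde c_e\mid e\in M)\le\frac{2|\Omega|^2}{n-1}\,\EX\big[\Inf_e[G^M]\ \big|\ e\in M\big].
\]
The sum on the right of \eqref{eq:variances} is therefore at most $\frac{2|\Omega|^2}{n-1}\EX_M\I[G^M]$. Both terms are $O_\lambda(1/n)$ by Lemma~\ref{lem:commute}.
\end{proof}

Next we show that the non-additive part of $m$ has bounded norm, although it has about $2n^2$ entries.

\begin{claim}\label{claim:harmonic}
$\norm b\le\sqrt2/\lambda$.
\end{claim}

\begin{proof}[Proof of claim]
Given $z$, a pair $e\subseteq Z_s$ belongs to $M$ with probability $1/(|Z_s|-1)$, and a pair that meets two color classes never does. Since $\Pr[e\in M]=1/(2n-1)$,
\[
m_e=(2n-1)\sum_{s\in\Omega}\varphi(s)\,\EX_z\bigg[H(z)\,\frac{\one_{e\subseteq Z_s}}{|Z_s|-1}\bigg].
\]
Multiplying by $b_e$ and summing over $e$, we get
\[
\norm b^2=\sum_eb_em_e=(2n-1)\sum_{s\in\Omega}\varphi(s)\,\EX_z\bigg[H(z)\,\frac{b(Z_s)}{|Z_s|-1}\bigg].
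\]
An empty class contributes nothing. Given $|Z_s|=K\ge2$, the set $Z_s$ is uniform, and Lemma~\ref{lem:harmonic}(2) shows that
\[
\EX\big[b(Z_s)^2\ \big|\ |Z_s|=K\big]\le\norm b^2\,\frac{K(K-1)}{2n(2n-1)}\le 2\norm b^2\Big(\frac{K-1}{2n-1}\Big)^2 .
\]
Using $|H|\le1$, we conclude that $\norm b^2\le\sqrt2\,\norm b\sum_s|\varphi(s)|$. Finally, $\sum_s|\varphi(s)|\le\EX|\varphi|/\lambda\le1/\lambda$.
\end{proof}

By Claim~\ref{claim:harmonic}, $\EX_M\sum_{e\in M}b_e^2=\norm b^2/(2n-1)=O_\lambda(1/n)$. Since $c_e-\alpha_i-\alpha_j=(c_e-m_e)+b_e$, the proposition follows from Claim~\ref{claim:local}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}

Equip $\Omega^2$ with the distribution of a $\rho$-correlated pair, and define a function $\varphi$ on it:
\[
\mu_\rho(s,t)=\mu(s)\big(\rho\,\one_{s=t}+(1-\rho)\mu(t)\big),
\qquad
\varphi(s,t)=1-\frac{\mu(s)\mu(t)}{\mu_\rho(s,t)} .
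\]
All masses of $\mu_\rho$ are at least $(1-\rho)\lambda^2$. The function $\varphi$ has mean zero under $\mu_\rho$, and $|\varphi|\le1/(1-\rho)$. Reweighting the $a$-th pair by $1-\varphi$ makes its two entries independent. Hence, for every $h:\Omega^n\to\R$ and $(x,y)\sim\mu_\rho^n$,
\[
\EX\big[h(x)h(y)\varphi(x_a,y_a)\big]=\sum_S\rho^{|S|}\norm{h^{=S}}^2-\sum_{S\not\ni a}\rho^{|S|}\norm{h^{=S}}^2=\NInf_a[h].
\]
Let $H(z,z')=f(z)f(z')$, viewed as a function on $(\Omega^2)^{2n}$. Then $H^M(x,y)=f^M(x)f^M(y)$, so $c_e(M)=\NInf_e[f^M]$. Define $m$, $\alpha$ and $b$ as in \eqref{eq:split}. Proposition~\ref{prop:linear}, applied to $(1-\rho)\varphi$ and rescaled, gives
\begin{equation}\label{eq:alpha}
\EX_M\sum_{e=\{i,j\}\in M}\big(\NInf_e[f^M]-\alpha_i-\alpha_j\big)^2=O_{\lambda,\rho}(1/n).
\end{equation}

It remains to replace $\alpha$ by $\omega$. Put $W=\sum_i\alpha_i$. Since $b$ is harmonic,
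\[
\omega_i=\frac1{2n-1}\sum_{j\ne i}m_{\{i,j\}}=\frac{(2n-2)\alpha_i+W}{2n-1}.
\]
Summing over $i$ shows that $\sum_i\omega_i=2W$. Thus $W=\EX_M\sum_{e\in M}\NInf_e[f^M]$, and \eqref{eq:total} gives $0\le\omega_i\le W\le1/(1-\rho)$. This proves the bound on $\sum_i\omega_i$. Moreover,
\[
|\alpha_i-\omega_i|=\frac{W-\omega_i}{2n-2}=O_\rho(1/n).
\]
The sum in \eqref{eq:alpha} has $n$ terms, so the estimate remains true with $\omega$ in place of $\alpha$.\qed

\begin{example}[Optimality]\label{ex:optimal}
Let $f=x_1\oplus x_2$ on the uniform cube $\{0,1\}^{2n}$. The noisy influence of an edge is $\rho^2/4$ if it contains exactly one of $1$ and $2$, and it is $0$ otherwise. For any choice of weights, the errors $r_e$ satisfy
\[
r_{\{1,3\}}+r_{\{2,4\}}-r_{\{1,2\}}-r_{\{3,4\}}=\rho^2/2 .
\]
The expected total squared error is therefore at least $\rho^4/(16(2n-1))$.

Now let $f=x_1\oplus\dots\oplus x_n$, again with $2n$ variables, and use ordinary influence. The analogous alternating sum equals $1/2$ for every choice of two coordinates from each half of $[2n]$. Averaging over these choices shows that the expected total squared error is $\Omega(n)$ for any weights.
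\end{example}

\section{The threshold for ordinary influence}\label{sec:ordinary}

In this section $f$ is Boolean, $\mu$ is $p$-biased, $q=1-p$ and $\lambda=\min(p,q)$. Thus $\kappa=\kappa(p)=\min(2\lambda,1/2)$. A coordinate is \emph{pivotal} at a point if flipping it changes the value of $f$. Its influence is $pq$ times the probability that it is pivotal.

As in \cite{Mic25}, we first reveal the partner of $i$ and then the rest of the matching. We also use the comparison from \cite{Mic25} between the pull-back and the biased distribution. It is proved there up to a universal constant, and we need the constant to be $1$.

\begin{lemma}\label{lem:dominate}
If $y\in\{0,1\}^{2m}$ has an even number of ones, then its pull-back probability is at least $\mu^{2m}(y)$.
\end{lemma}

\begin{proof}
Let $y$ have $2k$ ones, and let $X,X'$ be independent binomial variables with parameters $m$ and $p$. The ratio of the two probabilities is $\Pr[X=k]/\Pr[X+X'=2k]$. As a function of $p$ it is proportional to $p^{-k}(1-p)^{k-m}$, so it is smallest at $p=k/m$. For that value, $k$ is a mode of $X$, and $\Pr[X+X'=2k]\le\max_t\Pr[X=t]=\Pr[X=k]$.
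\end{proof}

\subsection{Proof of Theorem~\ref{thm:ordinary}}

For $r\in\{0,1\}$, let $P_r$ be the indicator, on $\{0,1\}^{[2n]\setminus\{i\}}$, of the event that $i$ is pivotal and these $2n-1$ bits have parity $r$. Put $a_r=\EX P_r$, so that $\Inf_i[f]=pq(a_0+a_1)$. For $j\neq i$ let
\[
\eta_j=\max_{r,t\in\{0,1\}}\big|\EX[P_r\mid x_j=t]-a_r\big| .
\]
We have $\lambda\eta_j^2\le\norm{P_0^{=\{j\}}}^2+\norm{P_1^{=\{j\}}}^2$, and so $\sum_j\eta_j^2\le(a_0+a_1)/\lambda\le1/\lambda$. Since $pq\le\min(\lambda,1/4)$, it follows that
\begin{equation}\label{eq:eta}
\sum_{j\ne i}(pq\,\eta_j)^2\le1/4 .
\end{equation}

\begin{claim}\label{claim:square}
For every $e=\{i,j\}$ we have $\EX\big[\Inf_e[f^M]\mid e\in M\big]\ge\kappa\,\Inf_i[f]-\Inf_j[f]-2pq\,\eta_j$.
\end{claim}

\begin{proof}[Proof of claim]
Draw $y\sim\mu^{2n-2}$, and let $f_{st}$ be the value of $f$ when $x_i=s$, $x_j=t$ and the other bits are $y$. Put $u_t=\one[f_{0t}\ne f_{1t}]$ and $v_s=\one[f_{s0}\ne f_{s1}]$. Then $\Inf_j[f]=pq\,\EX[qv_0+pv_1]$. Let $D$ be the probability that $y$ is even and $f_{00}\ne f_{11}$. By Lemma~\ref{lem:dominate}, the expectation in the claim is at least $pqD$.

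If $f_{00}=f_{11}$, then $v_1=u_0$ and $v_0=u_1$. Hence, for every $y$,
\[
qv_0+pv_1\ge pu_0+qu_1-\one[f_{00}\ne f_{11}] .
\]
If $u_0\ne u_1$, then at least one of $v_0,v_1$ equals $1$. Hence also
\[
qv_0+pv_1\ge\lambda\,|u_0-u_1| .
\]
We use the first inequality for even $y$ and the second for odd $y$. Observe that
\[
\EX[u_t\one_{y\text{ even}}]=\EX[P_t\mid x_j=t],\qquad \EX[u_t\one_{y\text{ odd}}]=\EX[P_{1-t}\mid x_j=t].
\]
Replacing each conditional expectation by the corresponding $a_r$ costs at most $(p+q+2\lambda)\eta_j\le2\eta_j$ in total. We obtain
\[
\EX[qv_0+pv_1]\ge pa_0+qa_1+\lambda|a_0-a_1|-D-2\eta_j .
\]
Finally, since $a_0+a_1=2\min(a_0,a_1)+|a_0-a_1|$,
\[
pa_0+qa_1+\lambda|a_0-a_1|\ \ge\ \min(a_0,a_1)+2\lambda|a_0-a_1|\ \ge\ \kappa\,(a_0+a_1).
\]
Solving for $D$ and multiplying by $pq$ proves the claim.
\end{proof}

By \eqref{eq:eta}, at most $4/\varepsilon^2$ coordinates $j$ have $2pq\,\eta_j>\varepsilon/2$. Fix any other partner $j$ and let $e=\{i,j\}$. Given $e\in M$, the influence $\Inf_e[f^M]$ is $pq$ times the mean of a random minor of the Boolean function $y\mapsto\one[f_{00}\ne f_{11}]$. By Proposition~\ref{prop:sampler}, its variance is at most
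\[
(pq)^2\cdot\frac2{n-1}\cdot\frac14\le\frac1{32(n-1)}.
\]
It therefore falls more than $\varepsilon/2$ below its mean with probability at most $1/(8\varepsilon^2(n-1))$. By Claim~\ref{claim:square}, the inequality of the theorem fails with probability at most
\[
\frac4{\varepsilon^2(2n-1)}+\frac1{8\varepsilon^2(n-1)}\le\frac3{\varepsilon^2n}.
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

For (1), choose $\varepsilon>0$ with $\gamma<2(\kappa\delta-2\varepsilon)$. By Markov's inequality, the partner $j$ of the first coordinate has $\Inf_j[f]>\kappa\delta-2\varepsilon$ with probability at most $\I[f]/((2n-1)(\kappa\delta-2\varepsilon))$. Theorem~\ref{thm:ordinary} gives
\[
\Pr_\pi\big[\Inf_{\pi(1)}[f^\pi]\ge\varepsilon\big]\ge1-\frac{\I[f]}{(2n-1)(\kappa\delta-2\varepsilon)}-\frac3{\varepsilon^2n},
\]
which implies both assertions.

For (2), write $t=x_2+\dots+x_{2n}$ and consider functions of the form $F(x_1,t)$. The coordinate $\pi(1)$ is irrelevant in every 2-to-1 minor provided that
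\begin{equation}\label{eq:dummy}
F(0,t)=F(1,t+1)\qquad\text{for all even }t .
\end{equation}
The following three functions satisfy \eqref{eq:dummy}. We list the limits of their pivotal probabilities as $n\to\infty$, where $j$ is any coordinate other than $1$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c}
F(x_1,t)&\Pr[1\text{ pivotal}]&\Pr[j\text{ pivotal}]&\text{ratio}\\\hline
\one[x_1=1\text{ and }t\text{ is even}]&1/2&p&2p\\
\one[x_1=0\text{ and }t\text{ is odd}]&1/2&q&2q\\
(x_1+\lceil t/2\rceil)\bmod2&1&1/2&1/2
\end{array}
\]
Take a row whose ratio is $\kappa$. For $\beta\in(0,1)$, choose $\theta_n$ with $\Pr[t\le\theta_n]\to\beta$, and let
\[
f=F(x_1,t)\cdot\one[t-x_1\le\theta_n].
\]
This function still satisfies \eqref{eq:dummy}. The binomial distribution is unimodal and its largest mass tends to zero. Hence the points next to the cut-off have negligible mass, and the mass below it is split asymptotically evenly between the two parities. The cut-off therefore multiplies both limits in the table by $\beta$.

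Choose $\beta$ so that $\delta'=\lim\Inf_1[f]$ satisfies $\delta<\delta'<\min\{pq/2,\ \gamma/(2\kappa)\}$. For large $n$ we then have $\Inf_1[f]\ge\delta$ and $\I[f]=(2\kappa\delta'+o(1))\,n\le\gamma n$.\qed

\section{Hardness from noisy influence}\label{sec:hardness}

Applications often use several input distributions at once, so we allow an arbitrary mixture. Fix finite sets $A$ and $B$, a number $\rho\in(0,1)$, and a Borel probability measure $\Theta$ on the set of distributions on $A$.

A \emph{randomized table} $g$ assigns to each $x\in A^n$ a distribution $(g_b(x))_{b\in B}$ on $B$. We regard a function $A^n\to B$ as a table of point masses. Define
\[
\J_a[g]=\EX_{\mu\sim\Theta}\ \sum_{b\in B}\NInf_a[g_b],
\]
where the noisy influence is taken over $\mu$, restricted to its support. The quantity $\J_a[g]$ is convex in $g$. Since $\sum_b\norm{g_b}^2\le1$, we have $\J_a[g]\le1$ and $\sum_a\J_a[g]\le1/(1-\rho)$.

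Both hardness results rest on the following consequence of Theorem~\ref{thm:additive}.

\begin{lemma}\label{lem:decode}
For every $\delta>0$ there is $L=L(A,B,\Theta,\rho,\delta)\ge1$ with the following property. Every $f:A^{2n}\to B$ has a set $\Lambda(f)$ of at most $L$ coordinates such that
\[
\Pr_\pi\Big[\{a:\J_a[f^\pi]\ge\delta\}\subseteq\pi(\Lambda(f))\Big]\ge1-\frac Ln .
\]
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Choose $\lambda>0$ such that, with $\Theta$-probability at least $1-\delta/4$, all nonzero masses of $\mu$ are at least $\lambda$. Let $\J'_a$ be the contribution of these distributions to $\J_a$, so that $\J_a\le\J'_a+\delta/4$. Put
\[
\omega_i=\EX_\pi\J'_{\pi(i)}[f^\pi],\qquad \Lambda(f)=\{i:\omega_i\ge\delta/4\}.
\]
The weights sum to at most $2/(1-\rho)$, and so $|\Lambda(f)|\le8/((1-\rho)\delta)$.

Apply Theorem~\ref{thm:additive} to each indicator $\one_{f=b}$ and each retained $\mu$. By the triangle inequality in $L^2$,
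\[
\EX_\pi\sum_a\bigg(\J'_a[f^\pi]-\sum_{i\in\pi^{-1}(a)}\omega_i\bigg)^2\le\frac{|B|^2C}{n}.
\]
Except with probability $16|B|^2C/(\delta^2n)$, all these differences are at most $\delta/4$ in absolute value. In that case $\J_a[f^\pi]\ge\delta$ forces the two preimages of $a$ to have total weight at least $\delta/2$, so one of them lies in $\Lambda(f)$.
\end{proof}

\subsection{Hardness for minions}

Theorem~\ref{thm:pcsp} follows from Theorem~\ref{thm:condition} and the next proposition, with $\Theta$ concentrated on $\mu$.

\begin{proposition}
Let $\mathcal M$ be a minion of functions from powers of $A$ to $B$, and let $\delta>0$. If $\max_a\J_a[f]\ge\delta$ for every $f\in\mathcal M$, then $\mathcal M$ satisfies the random 2-to-1 condition.
\end{proposition}

\begin{proof}
Take $L$ and $\Lambda$ from Lemma~\ref{lem:decode}. If $f$ has arity at most $4L$, let $\Ch(f)$ consist of all its coordinates. Otherwise let $\Ch(f)$ consist of the coordinates $a$ with $\J_a[f]\ge\delta$, together with $\Lambda(f)$ if the arity is even. These sets are nonempty and have bounded size.

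Let $f$ have arity $2n$. If $2n\le4L$, then $\pi(\Ch(f))=[n]$ always meets $\Ch(f^\pi)$. Suppose that $2n>4L$. The minor $f^\pi$ belongs to $\mathcal M$, so it has a coordinate $a$ with $\J_a[f^\pi]\ge\delta$, and $a\in\Ch(f^\pi)$. With probability at least $1-L/n\ge1/2$, every such coordinate lies in $\pi(\Lambda(f))\subseteq\pi(\Ch(f))$.
\end{proof}

To recover the earlier criteria, suppose that a Boolean function has $\Inf_i[f]\ge\delta$ over the $p$-biased cube. If $f$ is unate, then $\norm{f^{=\{i\}}}^2=\Inf_i[f]^2/(p(1-p))$, so $\NInf_i[f]\ge4\rho\delta^2$. If $f$ is a polynomial threshold function of degree $k$, then $\sum_{|S|>d}\norm{f^{=S}}^2\le\delta/2$ for some $d=d(k,p,\delta)$ by \cite[Proposition 4.2]{BM26}, so $\NInf_i[f]\ge\rho^d\delta/2$.

\subsection{Hardness from dictatorship tests}

\begin{definition}[Dictatorship test]\label{def:test}
A \emph{dictatorship test} for $(\A,\B)$ gives, for each $n$, a distribution $\mathcal T_n$ with rational probabilities on constraints $R(x^1,\dots,x^r)$. Here $R$ is a relation symbol of arity $r$ and $x^1,\dots,x^r\in A^n$. The \emph{acceptance probability} of a randomized table $g$ is the probability that $(b_1,\dots,b_r)\in R^{\B}$, where the constraint is drawn from $\mathcal T_n$ and each $b_t$ is then drawn independently from $g(x^t)$.
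\begin{itemize}
\item The test has \emph{completeness} $c$ if $\Pr_{\mathcal T_n}[(x^1_a,\dots,x^r_a)\in R^{\A}]\ge c$ for all $n$ and $a\in[n]$.
\item The test has \emph{soundness} $s$ if there are $\Theta$, $\rho\in(0,1)$ and $\delta>0$ such that, for all large $n$, every randomized table $g$ with $\max_a\J_a[g]<\delta$ has acceptance probability at most $s$.
\end{itemize}
\end{definition}

The reduction below is the standard one for Unique Games \cite{KKMO07}. There the constraints are bijections, which carry influential coordinates to influential coordinates for free. Lemma~\ref{lem:decode} replaces that step.

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Let $\Theta,\rho,\delta$ witness the soundness of the test, and take $L$ and $\Lambda$ from Lemma~\ref{lem:decode} with the parameter $\delta/2$. Choose $n_0\ge4L/(\varepsilon\delta)$ such that soundness holds for all $n\ge n_0$, and choose $0<\eta<1/n_0$. We reduce from rich instances $(U\cup V,E)$ whose value is $1$ or at most $\eta$.

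The variables of the new instance are the pairs $(u,y)\in U\times A^{2n}$. To draw a constraint, let $v$ be the endpoint in $V$ of a uniform edge. Draw $R(x^1,\dots,x^r)$ from $\mathcal T_n$, and draw independent uniform edges $e_t=(u_t,v)$ at $v$ for $t\in[r]$. Output
\[
R\big((u_1,x^1\circ\pi_{e_1}),\dots,(u_r,x^r\circ\pi_{e_r})\big).
\]
The weight of a constraint is its probability. Since $n$ and the template are fixed, the instance can be written down in polynomial time.

\medskip\noindent\textbf{Completeness.}
Let $\sigma$ satisfy all edges, and assign the value $y_{\sigma(u)}$ to $(u,y)$. The $t$-th variable of the constraint receives $x^t_{\sigma(v)}$. The constraint is thus satisfied in $\A$ with probability at least $c$.

\medskip\noindent\textbf{Soundness.}
Let the Label Cover instance have value at most $\eta$. A random labeling satisfies a $1/n$ fraction of the edges on average, so $n\ge1/\eta>n_0$. Suppose that an assignment, given by functions $f_u:A^{2n}\to B$, satisfies weight more than $s+\varepsilon$. For $v\in V$, let $g_v$ be the randomized table obtained by averaging $f_u^{\pi_e}$ over the edges $e=(u,v)$. The satisfied weight is the expected acceptance probability of $g_v$. Hence, with probability at least $\varepsilon$ over $v$, there is a coordinate $\sigma(v)$ with $\J_{\sigma(v)}[g_v]\ge\delta$.

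Fix such a $v$. By convexity and the bound $\J\le1$, at least a $\delta/2$ fraction of its edges $e=(u,v)$ satisfy $\J_{\sigma(v)}[f_u^{\pi_e}]\ge\delta/2$. This inequality therefore holds for at least an $\varepsilon\delta/2$ fraction of all edges. By richness, the event in Lemma~\ref{lem:decode} fails for at most an $L/n\le\varepsilon\delta/4$ fraction of the edges. So at least an $\varepsilon\delta/4$ fraction of the edges satisfy $\sigma(v)\in\pi_e(\Lambda(f_u))$.

Label each $u$ by a uniform element of $\Lambda(f_u)$, and choose all labels that are still undefined arbitrarily. The expected fraction of satisfied edges is at least $\varepsilon\delta/(4L)\ge1/n_0>\eta$, a contradiction.
\end{proof}

\section{Conclusions and future research}\label{sec:future}

We have shown that random 2-to-1 minors act additively on the noisy influences of every bounded function. Under the Rich 2-to-1 Conjecture, it is therefore enough to find a coordinate of large noisy influence in each polymorphism; compatibility with minors follows automatically.

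Proposition~\ref{prop:linear} says that the linear part of a random minor is close to the minor of one fixed linear function. It is natural to ask for the same in higher degree.

\begin{question}
Fix $d$ and $\mu$. Does every $f:\Omega^{2n}\to[-1,1]$ admit a function $P$ of degree at most $d$ such that the degree-$d$ truncation of $f^\pi$ is at expected squared distance $O(1/n)$ from $P^\pi$?
\end{question}

Our eigenvalue computation is specific to pairs. An extension to larger blocks would let the hardness results start from rich games with larger preimages.

\begin{question}
Does Theorem~\ref{thm:additive} hold for random $k$-to-1 minors, for every fixed $k$?
\end{question}

Finally, our reductions use richness only to apply Lemma~\ref{lem:decode}. In view of the recent progress on 2-to-1 games, it would be useful to know how much of it is needed.

\begin{question}
Which distributions on 2-to-1 maps satisfy the conclusion of Lemma~\ref{lem:decode}, with error $o(1)$, for all functions?
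\end{question}

\end{document}
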